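# A Direct Proof of Finite-Time Convergence in an Optimal Control Problem for the Integrator Chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weng, Chitour and Mason proved that the optimal trajectories of the integrator chain reach the origin in finite time for a class of infinite-horizon costs $\int_0^\infty(|u|^q/q+F(x))\,dt$, $q>1$. The running cost is homogeneous under dilations for which the dynamics has negative degree. We give a short proof of their theorem, including the settling-time bound, by applying optimality at one well-chosen instant. The proof needs no Maximum Principle, value function or differential inequality. Apart from homogeneity, it only requires $F$ to be continuous and positive definite. For convex $F$ of class $C^1$, we also recover the optimal feedback and the Hamilton-Jacobi-Bellman equation without costates.

**Keywords:** finite-time stabilization, optimal control, integrator chain, homogeneity, settling time.

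## 1. Introduction

The chain of integrators is the standard model on which finite-time controllers are designed. Most designs rest on homogeneity, because an asymptotically stable homogeneous system of negative degree converges in finite time [3]. Examples include the recursive feedbacks of Hong [4] and the implicit Lyapunov functions of Polyakov, Efimov and Perruquetti [5]. Finite-time convergence can also result from optimality, as in the Fuller problem [6] and in problems with nonsmooth tracking terms [7]. A related phenomenon is the compact support of solutions of higher-order elliptic problems, studied by Bernis [8].

Weng, Chitour and Mason [1, Theorem 14] proved that, for a class of convex homogeneous costs, the optimal trajectory of the chain reaches the origin within a time bounded by a homogeneous norm of the initial state. They lift the trajectory to an extremal by an infinite-horizon Maximum Principle, which is established in their longer article [2, Theorem 3.2] through a limit of finite-horizon problems. From the homogeneity of the Hamiltonian vector field they deduce that of the value function, whose continuity comes from convexity. They then compare the value function with a power of the state cost and integrate a Lyapunov inequality.

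The costates could be removed from that argument by rescaling controls directly, as Coron, Grüne and Worthmann do in [9]. One would still have to study the value function and its decay. Here we dispense with that part as well. Let $\rho$ be the homogeneous norm in the settling-time bound, let $x$ be an optimal trajectory, and let $C$ be a large constant. We choose an instant that minimizes
$$t\longmapsto t+C\rho(x(t)).$$
This instant is at most $C\rho(x(0))$. After it, $\rho(x(t))$ stays above a line of slope $-1/C$. Such a slow descent costs more than an explicit maneuver to the origin, unless the state is already zero. This one comparison gives both the convergence and the time bound.

The ingredients have precedents. The choice of the instant is an elementary case of Ekeland's principle [10], used as in Takahashi's minimization theorem and the associated error bounds (see [11]). The maneuver is a standard cutoff of a Taylor polynomial, and the bound on its cost is a form of the cost controllability studied in [9]. A comparison of remaining costs at a selected instant, without the term linear in time, appears in [9, Remark 2(ii)] in a proof of asymptotic stability. Our contribution is to combine these ideas into a direct proof of the theorem of [1].

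Section 2 states the problem and constructs the maneuver. Section 3 proves the theorem and then treats the feedback law. Section 4 contains an example and Section 5 concludes. The whole proof of the theorem consists of inequality (4), Lemma 1 and the argument following Theorem 3.

### 1.1 Notations

We write $e_1,\dots,e_n$ for the standard basis of $\mathbb R^n$ and $J_n$ for the shift matrix, so that $J_n\xi=(\xi_2,\dots,\xi_n,0)^\top$. For $s\in\mathbb R$ and $\beta>0$, set $\lfloor s\rceil^\beta=|s|^\beta\operatorname{sgn}s$. A function is *positive definite* if it vanishes at the origin and is positive elsewhere.

## 2. Problem formulation and basic results

### 2.1 Statement of the problem

Fix $n\ge1$, $q>1$ and $d,\mu>0$, and define the weights
$$r_i=\frac dq+(n+1-i)\mu,\qquad 1\le i\le n+1. \tag{1}$$
The last one is the weight of the control. Throughout, $F:\mathbb R^n\to\mathbb R$ satisfies the following assumptions.

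- **(H1)** $F$ is continuous and positive definite.
- **(H2)** $F(\epsilon^{r_1}\xi_1,\dots,\epsilon^{r_n}\xi_n)=\epsilon^dF(\xi)$ for all $\epsilon>0$ and $\xi\in\mathbb R^n$.

Given $x_0\in\mathbb R^n$, the problem $(OCP)_\infty$ is to minimize
$$\mathcal J(x_0,u)=\int_0^\infty\mathcal L(x(t),u(t))\,dt,\qquad \mathcal L(\xi,v)=\frac{|v|^q}{q}+F(\xi),$$
over $u\in L^q([0,\infty),\mathbb R)$, where
$$\dot x=J_nx+ue_n,\qquad x(0)=x_0. \tag{2}$$

The weights (1) are those fixed in [1, Proposition 12], under which [1, Theorem 14] is proved. That paper also assumes that $F$ is convex and $C^1$, and that $\mu<d(q-1)/(qn)$. Our proof of finite-time convergence needs none of these three conditions.

### 2.2 Preliminary results

Set
$$a=\frac d\mu,\qquad w_i=\frac{r_i}\mu,\qquad \rho(\xi)=\sum_{i=1}^n|\xi_i|^{1/w_i}.$$
By (1), $w_i+i-j=w_j$ for all $i,j$. Taking $\epsilon=\tau^{1/\mu}$ in (H2) and using $qw_{n+1}=a$, we obtain
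$$\mathcal L(\tau^{w_1}z_1,\dots,\tau^{w_{n+1}}z_{n+1})=\tau^a\mathcal L(z),\qquad \tau>0,\ z\in\mathbb R^{n+1}. \tag{3}$$

Let $c>0$ be the minimum of $F$ on the compact set $\{\rho=1\}$. If $\xi\ne0$ and $\tau=\rho(\xi)$, the point $(\tau^{-w_i}\xi_i)_{1\le i\le n}$ lies in this set. Hence
$$F(\xi)\ge c\,\rho(\xi)^a,\qquad \xi\in\mathbb R^n. \tag{4}$$

The next lemma bounds the cost of steering $\xi$ to the origin in time $\rho(\xi)$.

**Lemma 1.** *There is $K>0$ such that every $\xi\in\mathbb R^n$ admits a control $v\in L^q$ with $\mathcal J(\xi,v)\le K\rho(\xi)^{a+1}$.*

**Proof.** Fix a smooth function $\chi$ on $[0,\infty)$ that equals $1$ near $0$ and vanishes on $[1,\infty)$. Put
$$\varphi_i(t)=\chi(t)\frac{t^{i-1}}{(i-1)!},\qquad M=\max_{0\le j\le n}\sum_{i=1}^n\|\varphi_i^{(j)}\|_\infty,\qquad K=\max_{[-M,M]^{n+1}}\mathcal L.$$
If $\xi=0$, take $v=0$. Otherwise, let $\tau=\rho(\xi)$ and
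$$y(t)=\sum_{i=1}^n\xi_i\,\tau^{i-1}\varphi_i(t/\tau).$$
Since $y^{(i-1)}(0)=\xi_i$, the control $v=y^{(n)}$ produces from $\xi$ the trajectory $(y,\dots,y^{(n-1)})$. From $|\xi_i|\le\tau^{w_i}$ we get
$$|y^{(j-1)}(t)|\le\sum_{i=1}^n\tau^{w_i+i-j}\|\varphi_i^{(j-1)}\|_\infty\le M\tau^{w_j},\qquad 1\le j\le n+1. \tag{5}$$
By (3), the running cost is at most $K\tau^a$ on $[0,\tau]$. It vanishes afterwards, so the total cost is at most $K\tau^{a+1}$. $\square$

For completeness, we recall the classical argument for the existence of optimal controls.

**Proposition 2.** *For every $x_0$, the problem $(OCP)_\infty$ has a minimizer. It is unique if $F$ is convex.*

**Proof.** The infimum is finite by Lemma 1. A minimizing sequence is therefore bounded in $L^q$ and has a weakly convergent subsequence. By the variation of constants formula, the corresponding trajectories converge pointwise to the trajectory of the limit control. Fatou's lemma and the weak lower semicontinuity of the norm show that this control is optimal. If $F$ is convex, then $\mathcal J(x_0,\cdot)$ is strictly convex on the set where it is finite, which gives uniqueness. $\square$

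## 3. Main results

### 3.1 Finite-time stabilization

The following statement contains [1, Theorem 14].

**Theorem 3.** *Assume (H1) and (H2) with the weights (1), and set $C=2(a+1)K/c$. For every $x_0\in\mathbb R^n$, every optimal trajectory $x$ of $(OCP)_\infty$ starting at $x_0$ reaches the origin and remains there. Its first arrival time satisfies*
$$T_{x_0}\le C\sum_{i=1}^n|(x_0)_i|^{\mu/r_i}. \tag{6}$$

**Proof.** The function $t\mapsto t+C\rho(x(t))$ is continuous on $[0,\infty)$ and is at least $t$, so it attains its minimum at some $t_*$. Put $\tau=\rho(x(t_*))$. Comparing its value at $t_*$ with its values at $0$ and at $t_*+s$ gives
$$t_*\le C\rho(x_0),\qquad \rho(x(t_*+s))\ge\tau-\frac sC\quad\text{for all }s\ge0. \tag{7}$$

The total cost is finite by Lemma 1. The part incurred after $t_*$ is at most $K\tau^{a+1}$, since otherwise switching at $t_*$ to the control of Lemma 1 would lower the total. By (4) and (7),
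$$K\tau^{a+1}\ \ge\ \int_{t_*}^\infty F(x(t))\,dt\ \ge\ c\int_0^{C\tau}\Big(\tau-\frac sC\Big)^a ds\ =\ \frac{cC}{a+1}\,\tau^{a+1}\ =\ 2K\tau^{a+1}.$$
Thus $\tau=0$, that is, $x(t_*)=0$. Therefore $T_{x_0}\le t_*\le C\rho(x_0)$, which is (6).

From the origin the zero control costs nothing. The cost incurred after $T_{x_0}$ is therefore zero, and (H1) forces $x(t)=0$ for all $t\ge T_{x_0}$. $\square$

**Remark 4.** The same proof applies to bounded inputs, a setting also considered in [2]. Take the running cost $F(x)$ and the constraint $|u|\le1$, and assume (H1) and (H2) with $r_i=(n+1-i)\mu$. In Lemma 1, choose $\tau=M\rho(\xi)$. Since $M\ge1$ and $w_i\ge1$ for $i\le n$, we have $|\xi_i|\le\tau^{w_i}/M$, so (5) improves to $|y^{(j-1)}|\le\tau^{w_j}$. As $w_{n+1}=0$, the control is admissible. The lemma then holds with $K=M^{a+1}\max_{[-1,1]^n}F$, and the proof of Theorem 3 is unchanged.

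### 3.2 Feedback expression and Hamilton-Jacobi-Bellman equation

Let $V(\xi)=\min_u\mathcal J(\xi,u)$ be the value function. To turn Theorem 3 into a statement about feedback, we need the regularity of $V$. This regularity, the feedback formula and equation (8) below are stated in [1, Sections 3.2 and 3.3] and proved in [2] with the help of the costate.

The subgradient argument we use is that of [2, Proposition 4.1] and goes back to Benveniste and Scheinkman [12]. With the compactly supported variations $\varphi_i$ of Lemma 1, it needs no costate. We rely on two standard facts about a finite convex function on $\mathbb R^n$: it has a subgradient at every point, and it is $C^1$ if that subgradient is everywhere unique [13, Theorems 23.4 and 25.1, Corollary 25.5.1].

**Theorem 5.** *In addition to (H1) and (H2), assume that $F$ is convex and $C^1$. Then $V$ is $C^1$ and satisfies*
$$\nabla V(\xi)^\top J_n\xi-\frac{q-1}{q}\,|\partial_nV(\xi)|^{\frac q{q-1}}+F(\xi)=0,\qquad\xi\in\mathbb R^n. \tag{8}$$
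*Under the continuous feedback $k(\xi)=-\lfloor\partial_nV(\xi)\rceil^{1/(q-1)}$, system (2) has exactly one forward solution from each $x_0$, namely the optimal trajectory. The origin of the closed loop is globally finite-time stable, with the settling-time bound (6).*

**Proof.** *Regularity.* The function $V$ is finite by Lemma 1, and it is convex because $\mathcal J$ is jointly convex. Let $(x,u)$ be optimal from $x_0$. For $h\in\mathbb R^n$, set
$$\psi_h=\sum_{i=1}^nh_i\varphi_i,\qquad G(h)=\mathcal J\big(x_0+h,\,u+\psi_h^{(n)}\big).$$
The corresponding trajectory is $x+(\psi_h,\dots,\psi_h^{(n-1)})$, so only the integral over $[0,1]$ depends on $h$. On that interval, for $\|h\|\le1$, the $h$-gradient of the integrand is bounded by a constant times the integrable function $1+|u|^{q-1}$. Hence $G$ is differentiable at $0$.

Every subgradient $p$ of $V$ at $x_0$ satisfies
$$p^\top h\le V(x_0+h)-V(x_0)\le G(h)-G(0)\qquad\text{for all }h.$$
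This forces $p=\nabla G(0)$, and so $V$ is $C^1$.

*The equation.* Define
$$H(\xi,v)=\nabla V(\xi)^\top(J_n\xi+ve_n)+\mathcal L(\xi,v).$$
The unique minimizer of $H(\xi,\cdot)$ is $k(\xi)$, and $H(\xi,k(\xi))$ is the left-hand side of (8).

Let $z$ be the trajectory from $\xi$ under a constant control $v$. Following it up to time $t$ and continuing optimally gives
$$V(\xi)\le\int_0^t\mathcal L(z(s),v)\,ds+V(z(t)).$$
Subtracting $V(\xi)$, dividing by $t$ and letting $t\downarrow0$ shows that $H\ge0$.

Every tail of an optimal pair is optimal, so $V(x(t))=\int_t^\infty\mathcal L(x,u)\,ds$. Differentiating gives $H(x(t),u(t))=0$ for almost every $t$. For these $t$, it follows that $u(t)=k(x(t))$ and $H(x(t),k(x(t)))=0$. By continuity, the last equality also holds at $t=0$. This is (8) at the arbitrary point $x_0$.

*The closed loop.* We have just seen that the optimal trajectory solves the closed-loop equation. Conversely, let $z$ be any maximal forward solution from $x_0$. By (8),
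$$\frac{d}{dt}V(z)=-\mathcal L(z,k(z))\le0. \tag{9}$$
The function $V$ is positive definite, by (H1) and because the minimum defining it is attained. Being also convex, it has compact sublevel sets. Thus (9) shows that $z$ is defined for all $t\ge0$ and that the origin is Lyapunov stable.

Integrating (9) shows that the cost of $z$ is at most $V(x_0)$. By Proposition 2, $z$ is the unique optimal trajectory, and Theorem 3 applies to it. $\square$

## 4. An example

Take $n=1$, $q=2$ and $F(\xi)=|\xi|^\alpha$ with $1<\alpha<2$. The assumptions of Theorem 5 hold with $d=\alpha$, $r_1=1$ and $\mu=1-\alpha/2$. Equation (8) reads $V'(\xi)^2=2|\xi|^\alpha$. Since $V$ is convex and minimal at $0$, the closed loop is $\dot x=-\sqrt2\,\lfloor x\rceil^{\alpha/2}$, and
$$T_{x_0}=\frac{|x_0|^\mu}{\sqrt2\,\mu}.$$
In this case (6) is exact up to the value of the constant. For $x_0\neq0$, the settling time tends to infinity as $\mu\downarrow0$, that is, as the problem approaches the linear-quadratic one.

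## 5. Conclusion

Under (H1) and (H2), finite-time convergence of the optimal trajectories follows from two estimates: the running cost is at least $c\rho^a$, and the origin can be reached at a cost of at most $K\rho^{a+1}$. Comparing them at a minimizer of $t+C\rho(x(t))$ proves the theorem of Weng, Chitour and Mason with an explicit constant. Convexity and differentiability of $F$ are used only to obtain uniqueness, the feedback representation and the Hamilton-Jacobi-Bellman equation.
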